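# Almost sure identification and minimax estimation of principal natural mediation effects without principal ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural mediation effects within principal strata are usually identified by combining monotonicity with either the exclusion restriction or principal ignorability. We show that, for almost every principal score, none of the three is needed. Suppose that there are $d$ continuous covariates, that the log odds of the strata are a realization of a Gaussian field of smoothness $\beta$, and that the stratum-specific mediator and outcome models are arbitrary fixed functions of smoothness $\alpha\ge0$. Under ignorability of the treatment and of the mediator, all principal natural direct and indirect effects are almost surely identified if and only if $\beta\le\alpha+d/2$. For the exponential covariance, this covers all measurable mediator and outcome models. It follows that independent Matérn priors of equal order yield a posterior that converges to a point mass, although the effects are only partially identified in the classical sense. Under monotonicity and $d/2<\alpha\le\beta<\alpha+d/2$, we construct an estimator with error of order $n^{-(\alpha+d/2-\beta)/(2\beta+d)}$ and prove that this rate is minimax.

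## 1 Introduction

### 1.1 Background and motivation

Consider a treatment $Z$, a binary post-treatment event $D$, a mediator $M$ and an outcome $Y$. The joint potential values $U=(D_1,D_0)$ define the principal strata (Frangakis and Rubin, 2002). Cheng and Li (2023) split the effect of $Z$ in each stratum into a principal natural indirect effect (PNIE) through $M$ and a principal natural direct effect (PNDE). Their aim was to learn for whom the mediator matters.

An observed value of $(Z,D)$ is compatible with two strata, so the data come from two-component mixtures. Cheng and Li recover the mixing weights from monotonicity. They recover the components from principal ignorability, which makes the two components equal given covariates. Both assumptions can be doubted.

**Example 1.** *(Noncompliance)* In a job training trial, those who would attend the workshop may be more resilient than those who would not, even at equal measured covariates. Principal ignorability then fails. The exclusion restriction fails too if the invitation itself affects morale.

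**Example 2.** *(An intercurrent event)* A drug may provoke an adverse event in some patients and prevent it in others. Monotonicity then fails, and the mixing weights are also unknown.

We ask when the data can reveal both the weights and the components, and how accurately.

### 1.2 Prior work and our contribution

Principal ignorability underlies the methods of Ding and Lu (2017), Jiang, Yang and Ding (2022), and Cheng and Li (2023). Rudolph, Williams and Díaz (2024) study complier mediation effects under the exclusion restriction. Without either assumption, one generally obtains bounds (Wu and Antonelli, 2024; Chen, Harhay and Li, 2026).

Another approach uses variation in the principal score. Ding et al. (2011) require a covariate that is excluded from the outcome model. Jiang, Ding and Geng (2016) require outcome models that are equal across trials, and obtain local identification without monotonicity. Yuan, Feller and Miratrix (2019) require zero correlation across sites between stratum shares and stratum effects.

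Our closest mathematical antecedent concerns spatial confounding. Datta and Stein (2025) regress one observed Gaussian field on another. They show, sharply apart from the boundary, that local differences recover a constant slope when the regressor is less than $d/2$ degrees smoother than the confounder. Huang (2026) gives minimax rates for a constant effect. The idea of comparing fine-scale variation, and the offset $d/2$, come from this literature.

Here the analogue of the slope is an unknown function, which may be rougher than the regressor or merely measurable. The regressor is the principal score, which is seen only through binary data and is not determined pointwise without monotonicity. We obtain four results.

1. The joint law of $(D_1,D_0)$ given covariates is almost surely identified without monotonicity (Theorem 1).
2. All principal natural mediation effects are almost surely identified exactly when $\beta\le\alpha+d/2$, boundary included (Theorem 2). Every covariate may enter every model.
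3. Gaussian process posteriors for these effects collapse to a point (Corollary 1).
4. Under monotonicity, we determine the minimax rate for $d/2<\alpha\le\beta<\alpha+d/2$ (Theorems 3 and 4).

All proofs are in the Supplementary Material.

## 2 Notation, causal estimands and identification

We observe $n$ independent copies of $(X,Z,D,M,Y)$. The covariate $X$ has a positive density $f$ on a bounded open set $\mathcal X\subset\mathbb R^d$. Additional discrete covariates can be conditioned on. The mediator takes finitely many values, and $Y\in[0,1]$. Potential values are written $D_z$, $M_z$ and $Y_{zm}$, and strata are written $u=u_1u_0$.

The set of strata $\mathcal U$ is $\{10,00\}$ under strong monotonicity, $\{10,00,11\}$ under standard monotonicity, and $\{10,00,11,01\}$ without monotonicity. The principal score is $e_u(x)=\mathbb P(U=u\mid X=x)$. The estimands are

$$
\theta_u^{(zz')}=\mathbb E[Y_{zM_{z'}}\mid U=u],\qquad \mathrm{PNIE}_u=\theta_u^{(11)}-\theta_u^{(10)},\qquad \mathrm{PNDE}_u=\theta_u^{(10)}-\theta_u^{(00)}.
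$$

**Assumption 1.** *(Consistency and ignorability of the treatment)* $D=D_Z$, $M=M_Z$ and $Y=Y_{ZM}$. Given $X$, the potential values are jointly independent of $Z$, and $\pi_z(x)=\mathbb P(Z=z\mid X=x)>0$.

**Assumption 2.** *(Ignorability of the mediator)* $Y_{zm}\perp M_{z'}\mid U,X$ and $\mathbb P(M_z=m\mid U,X)>0$ for all $z,z',m$.

Let $V=(\mathbb I(M=m),\,Y\mathbb I(M=m))_m$. We call the collection

$$
b_{zu}(x)=\mathbb E[V\mid Z=z,U=u,X=x]
$$

the *mechanism*. Its entries are $r_{zu}(m,x)$ and $r_{zu}(m,x)\mu_{zu}(m,x)$, where $r$ is the mediator probability and $\mu$ is the outcome regression. The mediation formula within a stratum gives

$$
\theta_u^{(zz')}=\frac{\int f e_u\,\eta(b_{zu},b_{z'u})}{\int f e_u},\qquad \eta(b_{zu},b_{z'u})=\sum_m\mu_{zu}(m,\cdot)\,r_{z'u}(m,\cdot).\tag{1}
$$

It therefore suffices to recover $e$ and $b$.

A *field of order* $\beta>0$ is a continuous, centered, stationary Gaussian field on $\mathbb R^d$ with spectral density $S(\omega)\asymp(1+|\omega|)^{-2\beta-d}$. Matérn fields are examples, and the exponential covariance has order $1/2$.

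**Assumption 3.** *(Generic principal score)* The mechanism is fixed. The vector $G=\{\log(e_{10}/e_u)\}_{u\ne10}$ is a realization of $\Sigma^{1/2}W$, where the coordinates of $W$ are independent copies of a field of order $\beta$. The positive definite matrix $\Sigma$ and the spectral density $S$ are unknown.

The field is drawn once, the sample is independent given it, and the estimands refer to the resulting population.

Write $\hat g(\omega)=\int g(x)e^{-2\pi i\omega\cdot x}dx$, and define

$$
\tau_g(R)=\int_{|\omega|\ge R}|\hat g|^2,\qquad \|g\|_\alpha^2=\sup_{R\ge0}(1+R)^{2\alpha}\tau_g(R).
$$

The mechanism is *$\alpha$-smooth* if $\|\psi b_{zu}\|_\alpha<\infty$ for all $z,u$ and $\psi\in C_c^\infty(\mathcal X)$. Hölder and Sobolev functions of order $\alpha$ qualify. Every measurable mechanism is $0$-smooth.

An estimand is *almost surely identified* over a class of mechanisms if there is one measurable function of the observed-data law that, for each mechanism in the class and each $f$ and $\pi$, equals the estimand for almost every $G$.

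We first recover the principal score. Put $p_z(x)=\mathbb P(D=1\mid Z=z,X=x)$. Under monotonicity, $e_{11}=p_0$ and $e_{10}=p_1-p_0$. Otherwise, the values $p_0(x)$ and $p_1(x)$ only confine $e_{11}(x)$ to its Fréchet bounds. The whole functions carry more information.

**Theorem 1.** *(Principal scores without monotonicity)* Suppose that all four strata are present. There is a Borel set of continuous principal scores, of probability one under Assumption 3 for every $\Sigma$ and $S$, on which $e\mapsto(p_0,p_1)$ is injective with a Borel inverse.

The proof shows that the fine-scale covariation of $(p_0,p_1)$ is a quadratic polynomial in $e_{11}$, which can be inverted even though $\Sigma$ is unknown.

We next recover the mechanism. For an observed cell $c=(z,a)$, let $q_c(x)=\mathbb E[V\mid Z=z,D=a,X=x]$. If the cell contains one stratum $u$, then $b_{zu}=q_c$. If it contains two strata $u$ and $u'$, put $G_c=\log(e_u/e_{u'})$ and $w_c=\sigma(G_c)$, where $\sigma$ is the logistic function. Then $G_c$ is a field of order $\beta$, and

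$$
q_c=b_{zu'}+(b_{zu}-b_{zu'})\,\sigma(G_c).\tag{2}
$$

The conditional covariance of $V$ and $\mathbb I(U=u)$ in this cell is $\gamma_c=(b_{zu}-b_{zu'})\sigma'(G_c)$. It determines both components:

$$
b_{zu}=q_c+\frac{\gamma_c}{w_c},\qquad b_{zu'}=q_c-\frac{\gamma_c}{1-w_c}.\tag{3}
$$

Principal ignorability sets $\gamma_c=0$. We compute it from the observed law.

Fix an integer $\ell>\beta$ and an even $k\in C_c^\infty(\mathbb R^d)$ with $\int k=1$. Set $K=(-\Delta)^\ell(k*k)$ and $K_j=2^{jd}K(2^j\cdot)$. Fix also a nonnegative $\chi\in C_c^\infty(\mathcal X)$ with $\int\chi=1$.

**Theorem 2.** *(Nonparametric identification)* Suppose that Assumptions 1–3 hold, with or without monotonicity, and let $\alpha\ge0$.

(a) If $\beta\le\alpha+d/2$, every $\theta_u^{(zz')}$ is almost surely identified over $\alpha$-smooth mechanisms. It is given by (1) and (3), where for each $\psi\in C_c^\infty(\mathcal X)$, almost surely,

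$$
\int\psi\gamma_c=\lim_{J=2^i\to\infty}\frac1J\sum_{j=J+1}^{2J}\frac{\int\psi\,q_c\,(K_j*G_c)}{\int\chi\,G_c\,(K_j*G_c)}.\tag{4}
$$

(b) If $\beta>\alpha+d/2$, neither $\mathrm{PNIE}_{10}$ nor $\mathrm{PNDE}_{10}$ is almost surely identified over this class, even with binary $M$ and $Y$ and known $\Sigma$ and $S$.

For $\beta\le d/2$, part (a) places no restriction on how the mechanism depends on $x$ or differs between strata. Formula (4) applies to any bounded function $V$ of $(M,Y)$ with $\alpha$-smooth conditional means. Countably many such functions determine a law, so part (a) extends to continuous mediators and outcomes.

**Remark 1.** The exceptional null set depends on the mechanism, and it must. Replacing each $b_{zu}$ by the corresponding $q_c$ preserves the observed law and produces principal ignorability. That replacement copies the fine structure of the realized $G$ into the mechanism, which Assumption 3 excludes. This part of the assumption cannot be tested. It is a form of the principle of independent causal mechanisms (Janzing and Schölkopf, 2010), and it can fail if $e$ and $b$ share a rough component.

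**Remark 2.** Exact independence of $b$ and $G$ is not needed. Part (a) is a statement about null sets, so it holds whenever the law of $G$ given $b$ is absolutely continuous with respect to a mixture of the laws in Assumption 3. It is enough that $G$ has such a law and finite mutual information with $b$. By the Cameron–Martin theorem, $G$ may also have any mean in the Sobolev space $H^{\beta+d/2}$, chosen as a function of $b$. Common smooth trends of any size are thus allowed.

## 3 Connections to Bayesian principal stratification

Bayesian analyses following Imbens and Rubin (1997) specify a model for stratum membership and separate models within strata. When an effect is partially identified, its posterior is expected to approach the conditional prior given the observed law, and so to stay spread over the identified set (Poirier, 1998; Moon and Schorfheide, 2012). With continuous covariates, that conditional prior can be a point mass.

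**Corollary 1.** *(Posterior collapse)* Suppose that Assumptions 1 and 2 hold. Consider a prior under which $b$ is $\alpha$-smooth and $G$ given $b$ is as in Remark 2, with $\beta\le\alpha+d/2$. For prior-almost every parameter, the posterior of each $\theta_u^{(zz')}$ converges almost surely to the point mass at its true value.

For example, take binary $M$ and $Y$, allow all four strata, and put independent Matérn priors of a common order $\beta$ on all log odds. The mechanism is $\alpha$-smooth for every $\alpha<\beta$, so the corollary applies. Credible intervals for every PNIE, and for the proportion of defiers, shrink to points.

An analyst who accepts Assumption 3 thus obtains a consistent procedure. An analyst who chose the prior only for flexibility has made an identifying assumption without stating it. The posterior has the same limit when the data come from the principally ignorable mechanism of Remark 1, whose effects are generally different. Linero (2024) describes a related dogmatism of independent priors about selection bias. Placing priors separately on identified and unidentified parameters (Richardson, Evans and Robins, 2011) avoids the collapse.

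## 4 Estimation of natural mediation effects

### 4.1 Nuisance functions

To avoid boundary terms, this section takes $\mathcal X$ to be the unit torus. Frequencies then lie in $\mathbb Z^d$, and frequency integrals are sums. Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis.

**Assumption 4.** *(Regularity)* Strong or standard monotonicity holds, and $d/2<\alpha\le\beta<\alpha+d/2$. For some $s_0>d/2$ and a sufficiently large constant $L$:

- $\|b_{zu}\|_\alpha\le L$ and $r_{zu}\ge1/L$;
- $\|f\pi_z\|_{C^{s_0}}\le L$ and $f\pi_z\ge1/L$;
- the eigenvalues of $\Sigma$ and the numbers $S(k)(1+|k|)^{2\beta+d}$ lie in $[1/L,L]$.

Let $\mathcal M$ denote the model defined by Assumptions 1–4. Probabilities below are over both $G$ and the sample. Put

$$
R=n^{1/(2\beta+d)},\qquad \varepsilon_n=R^{-(\alpha+d/2-\beta)},\qquad N=\varepsilon_n^{-1/d}.
$$

Split the sample into three equal parts. Let $f_c(x)=f(x)\,\mathbb P\{(Z,D)=c\mid X=x\}$ for each possible cell. From the first part, obtain pilot estimators with

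$$
\|\tilde f_c-f_c\|_\infty=o_p(n^{-1/4}),\qquad\|\tilde q_c-q_c\|_{L^2}=o_p(n^{-1/4}),\qquad 0\le\tilde q_c\le1,\tag{5}
$$

uniformly over $\mathcal M$. Kernel estimators suffice, as shown in Section A.4.

Under monotonicity, $G_c=\Lambda_c(\mathbf f)$ for $\mathbf f=(f_{c'})_{c'}$ and a known smooth function $\Lambda_c$ that is homogeneous of degree zero. For a function $h$, the one-step estimators of $\int hG_c$ and $\int hq_c$ are

$$
\hat G_c[h]=\int h\Lambda_c(\tilde{\mathbf f})+\mathbb P_n\big[h(X)\,\partial_{(Z,D)}\Lambda_c\{\tilde{\mathbf f}(X)\}\big],
$$

$$
\hat q_c[h]=\int h\tilde q_c+\mathbb P_n\Big[h(X)\frac{\mathbb I\{(Z,D)=c\}}{\tilde f_c(X)}\{V-\tilde q_c(X)\}\Big].
$$

Superscripts $(1)$ and $(2)$ indicate which of the remaining two parts supplies the empirical average $\mathbb P_n$.

### 4.2 A minimax estimator

For each cell with two strata, define

$$
\hat\zeta_c=\sum_{R<|k|\le2R}\hat G_c^{(1)}[\phi_k]\,\phi_k,\qquad
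\hat\gamma_c=\sum_{|k|\le N}\frac{\hat q_c^{(2)}[\phi_k\hat\zeta_c]}{\hat G_c^{(2)}[\hat\zeta_c]}\,\phi_k.
$$

The finest estimable oscillation of the principal score, $\hat\zeta_c$, acts as an instrument. Insert $\hat\gamma_c$ and the pilot estimators into (3) and (1) to obtain $\hat\theta_u^{(zz')}$. In doing so, extend $\eta$ from the mechanism values allowed by Assumption 4 to a smooth compactly supported function.

**Theorem 3.** Uniformly over $\mathcal M$, for all $u,z,z'$,

$$
\hat\theta_u^{(zz')}-\theta_u^{(zz')}=O_p(\varepsilon_n),\qquad\varepsilon_n=n^{-(\alpha+d/2-\beta)/(2\beta+d)}.
$$

**Theorem 4.** Let $M$ and $Y$ be binary, and let $\vartheta$ be $\mathrm{PNIE}_{10}$ or $\mathrm{PNDE}_{10}$. Under either form of monotonicity, there is $c>0$ such that

$$
\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\mathcal M}\ \mathbb P\big(|\hat\vartheta-\vartheta|\ge c\,\varepsilon_n\big)\ge\tfrac14.
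$$

For $d=\alpha=\beta=1$, the rate is $n^{-1/6}$. Principal ignorability permits $n^{-1/2}$, so the two theorems quantify how much information that assumption supplies.

## 5 Discussion

With continuous covariates and a generic principal score, the data determine the sizes of the strata and the mechanisms within them. Several limitations remain.

Ignorability of the mediator is still needed for the effect decomposition, although not for the principal causal effects themselves. Assumption 3 neither implies nor follows from principal ignorability. Theorem 1 relies on stationarity of the log odds, so it is more model-dependent than the results under monotonicity.

Our minimax theory does not cover $\alpha>\beta$, $\alpha\le d/2$, or designs with defiers. We have not studied adaptation to $(\alpha,\beta)$, confidence intervals, or finite-sample performance. Since the optimal rate is slow, the estimator is best suited to very large studies, where it can check an analysis based on principal ignorability.

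## References

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

Cheng, C. and Li, F. (2023). Identification and multiply robust estimation in causal mediation analysis across principal strata. arXiv:2304.10025.

Crisan, D., Kouritzin, M. and Xiong, J. (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *J. Amer. Statist. Assoc.* 106.

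Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *J. R. Statist. Soc. B* 79.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Imbens, G. W. and Rubin, D. B. (1997). Bayesian inference for causal effects in randomized experiments with noncompliance. *Ann. Statist.* 25.

Janzing, D. and Schölkopf, B. (2010). Causal inference using the algorithmic Markov condition. *IEEE Trans. Inform. Theory* 56.

Jiang, Z., Ding, P. and Geng, Z. (2016). Principal causal effect identification and surrogate end point evaluation by multiple trials. *J. R. Statist. Soc. B* 78.

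Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Statist. Soc. B* 84.

Linero, A. R. (2024). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *J. Amer. Statist. Assoc.* 119.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.

Poirier, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory* 14.

Richardson, T. S., Evans, R. J. and Robins, J. M. (2011). Transparent parameterizations of models for potential outcomes. *Bayesian Statistics* 9.

Rudolph, K. E., Williams, N. and Díaz, I. (2024). Using instrumental variables to address unmeasured confounding in causal mediation analysis. *Biometrics* 80.

Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.* 11.

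Wu, M. and Antonelli, J. (2024). Partial identification of principal causal effects under violations of principal ignorability. arXiv:2412.06628.

Yuan, L.-H., Feller, A. and Miratrix, L. W. (2019). Identifying and estimating principal causal effects in a multi-site trial of Early College High Schools. *Ann. Appl. Statist.* 13.

# Supplementary Material

## A Proofs and technical details

We use three standard facts (Giné and Nickl, 2016; Bahouri, Chemin and Danchin, 2011).

- A field of order $\beta$ has paths locally in $C^s\cap H^s$ for every $s<\beta$. Its Cameron–Martin space is $H^{\beta+d/2}$.
- For $s>d/2$, the space $H^s$ on the torus is an algebra and is preserved by smooth maps.
- For smooth $F$ and $r>0$, Moser's inequality on the torus states that $\|F(g)\|_{H^r}\le C(\|g\|_\infty)(1+\|g\|_{H^r})$.

### A.1 The principal scores (Theorem 1)

That the quadratic variation of an observed process can reveal a hidden state is familiar from filtering theory (Crisan, Kouritzin and Xiong, 2009). Here the covariance of the hidden state must be recovered as well.

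After a linear change of coordinates, which only changes $\Sigma$, we have $e_u\propto\exp(u_1G_1+u_0G_2+u_1u_0G_3)$. Write $p_z=P_z(G)$, $p=(p_0,p_1)$ and $t=e_{11}$. Differentiation gives $\nabla P_z=a_z+th_z$, where

$$
\begin{aligned}
a_1&=p_1(1-p_1,\,-p_0,\,0),&h_1&=(0,\,1,\,1-p_1),\\
a_0&=p_0(-p_1,\,1-p_0,\,0),&h_0&=(1,\,0,\,1-p_0).
\end{aligned}
$$

Define the symmetric $2\times2$ matrix

$$
\Gamma^\Sigma(p,t)=\big(\nabla P_z^\top\Sigma\,\nabla P_{z'}\big)_{z,z'}=\mathsf A(p)+t\,\mathsf B(p)+t^2\,\mathsf C(p).
$$

Thus $\mathsf B_{zz'}=a_z^\top\Sigma h_{z'}+h_z^\top\Sigma a_{z'}$ and $\mathsf C_{zz'}=h_z^\top\Sigma h_{z'}$.

**Lemma S1.** Let $\nu_j=\int\hat K(2^{-j}\omega)^2S(\omega)d\omega$. Almost surely, for all $\psi\in C_c^\infty(\mathcal X)$,

$$
\nu_j^{-1}\int\psi\,(K_j*p_z)(K_j*p_{z'})\longrightarrow\int\psi\,\Gamma^\Sigma_{zz'}(p,t).
$$

*Proof.* We have $0\le\hat K(\omega)\lesssim\min(|\omega|,|\omega|^{-1})^{2\ell}$, and hence $\nu_j\asymp2^{-2j\beta}$.

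Choose a noninteger $s<\beta$ with $s+\min(s,1)>\beta$. Let $T_x$ be the Taylor polynomial of $G$ at $x$ of degree $\lfloor s\rfloor$. Locally uniformly, for $|y-x|\lesssim2^{-j}$,

$$
P_z(G(y))=P_z(T_x(y))+\nabla P_z(G(x))^\top(G-T_x)(y)+o(2^{-j\beta}).
$$

The kernel $K_j$ annihilates polynomials of degree below $2\ell$. It therefore sends $T_x$ to zero and the smooth function $P_z(T_x)$ to $O(2^{-2j\ell})$. Hence

$$
K_j*p_z=\nabla P_z(G)^\top(K_j*G)+o(2^{-j\beta}).\tag{s1}
$$

The matrix field $W_j=\nu_j^{-1}(K_j*G)(K_j*G)^\top$ has mean $\Sigma$. By Isserlis' formula, the entries of $\int\psi W_j$ have variance at most a constant times $\nu_j^{-2}\int\hat K(2^{-j}\omega)^4S^2$. This decays geometrically in $j$. So $\int\psi W_j\to\Sigma\int\psi$ almost surely for a countable dense family of $\psi$.

Since $W_j$ is positive semidefinite, its local $L^1$ norms stay bounded. The convergence therefore holds simultaneously for all continuous compactly supported $\psi$. Combining this with (s1) and the Cauchy–Schwarz inequality proves the lemma. ∎

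**Lemma S2.** Almost surely, no nonzero polynomial in $(p_0,p_1,t)$ vanishes at $(p(x),t(x))$ for all $x$ in a ball.

*Proof.* Fix a rational ball and a degree. Take as many distinct points in the ball as there are monomials of at most that degree. The values of $(p,t)$ at these points have a joint density, because $S>0$ and $G\mapsto(p,t)$ is a diffeomorphism onto its image. The determinant of the evaluated monomials is a nonzero polynomial in these values, so it is almost surely nonzero. There are countably many balls and degrees. ∎

**Lemma S3.** For every positive definite $\Sigma$, the matrices $\mathsf B(p)$ and $\mathsf C(p)$ are linearly independent outside the zero set of a nonzero polynomial in $p$.

*Proof.* Otherwise they are dependent for all $p\in\mathbb R^2$. At $p_1=0$ we have $\mathsf B_{11}=0<\mathsf C_{11}$, so $\mathsf B=0$ there. But at $p_1=0$,

$$
\mathsf B_{00}=2p_0(1-p_0)\{\Sigma_{12}+(1-p_0)\Sigma_{23}\},\qquad\mathsf B_{01}=p_0(1-p_0)(\Sigma_{22}+\Sigma_{23}).
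$$

This forces $\Sigma_{23}=0$ and then $\Sigma_{22}=0$, a contradiction. ∎

***Proof of Theorem 1.*** Let $\mathcal S$ consist of the continuous positive scores that satisfy the conclusion of Lemma S2 and for which, with some positive definite $\Sigma$,

$$
\frac{\int\psi(K_j*p_z)(K_j*p_{z'})}{\int\chi(K_j*p_1)^2}\longrightarrow\int\psi\,\Gamma^\Sigma_{zz'}(p,t)
$$

for all $z,z'$ and all $\psi$ in a fixed countable dense family. This set is Borel, since the right side is continuous in $\Sigma$ and $\Sigma$ ranges over a $\sigma$-compact set. It has probability one by Lemmas S1 and S2, the normalizing constant being absorbed into $\Sigma$.

Suppose that two members of $\mathcal S$ have the same $p$, and mark the second by primes. Then

$$
\Gamma^\Sigma(p,t)=\mathsf A'+t'\mathsf B'+t'^2\mathsf C'\quad\text{on }\mathcal X.
$$

By Lemma S3, some $2\times2$ minor $\Delta(p)$ of the pair $(\mathsf B',\mathsf C')$ is a nonzero polynomial. Where $\Delta\ne0$, Cramer's rule gives $t'=T(p,t)$, with $\Delta T$ a polynomial. The polynomial $\Delta^3\{\Gamma^\Sigma(p,t)-\Gamma^{\Sigma'}(p,T(p,t))\}$ vanishes along the first score. By Lemma S2, it vanishes identically.

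Both $\mathsf C$ and $\mathsf C'$ are nonzero, so comparing degrees in $t$ gives $T=\lambda(p)t+\mu(p)$ with $\lambda\ne0$. Comparing coefficients gives

$$
\mathsf C=\lambda^2\mathsf C',\qquad\mathsf B=\lambda\mathsf B'+2\lambda\mu\,\mathsf C'.\tag{s2}
$$

The ratio $\mathsf C_{11}/\mathsf C'_{11}$ depends only on $p_1$, and $\mathsf C_{00}/\mathsf C'_{00}$ only on $p_0$. Thus $\lambda^2$ is constant. The coefficients of the polynomial $\mathsf C$ include all six entries of $\Sigma$. Hence $\Sigma=\lambda^2\Sigma'$, and so $\mathsf B=\lambda^2\mathsf B'$.

Linear independence in (s2) now yields $\lambda=1$ and $\mu=0$. Therefore $t'=t$ wherever $\Delta(p(x))\ne0$. This set is dense by Lemma S2, so the two scores agree. The inverse is Borel by the Lusin–Souslin theorem. ∎

### A.2 The nonparametric identification result (Theorem 2)

The next two lemmas hold on $\mathbb R^d$ and on the torus. In both, $G$ is a scalar field of order $\beta$, and $F$ is $\sigma$ or the identity. We put $Q=g_0+g_1F(G)$, where $g_0$ and $g_1$ are deterministic, bounded and compactly supported.

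**Lemma S4.** $\mathbb E\,\tau_Q(R)\lesssim(\|g_0\|_\alpha^2+\|g_1\|_\alpha^2)(1+R)^{-2\min(\alpha,\beta)}$ for all $R\ge0$.

*Proof.* Let $S_1=S/\int S$. By the Hermite expansion, the uncentered spectral measure of $F(G)$ is $\nu=\sum_{j\ge0}c_j^2S_1^{*j}$. All derivatives of $F$ are bounded, so $\sum_jc_j^2j^m<\infty$ for every $m$. A union bound gives

$$
S_1^{*j}(|\omega|\ge R)\le j\,S_1(|\omega|\ge R/j)\lesssim j^{1+2\beta}(1+R)^{-2\beta}\qquad(j\ge1).
$$

Thus $\nu(|\omega|\ge R)\lesssim(1+R)^{-2\beta}$. Since $\mathbb E|\widehat{g_1F(G)}|^2=|\hat g_1|^2*\nu$,

$$
\mathbb E\,\tau_{g_1F(G)}(R)\lesssim\tau_{g_1}(R/2)+\|g_1\|_{L^2}^2\,\nu(|\omega|\ge R/2).
$$

Adding the contribution of $g_0$ proves the lemma. ∎

**Lemma S5.** Let $\zeta$ be obtained from $G$ by a bounded, real, even Fourier multiplier $\lambda$ with $\int\lambda S=1$. Then

$$
\mathbb E\Big(\int Q\zeta-\int g_1F'(G)\Big)^2\le\int\lambda^2S\;\mathbb E|\hat Q|^2+\|g_1\|_{L^2}^2\int\lambda^2S^2.
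$$

*Proof.* This is a case of the Skorokhod isometry (Nualart, 2006), which we verify directly. Let $c_\zeta$ be the covariance function of $\zeta$, and let $\rho(x-y)=\mathrm{Cov}\{G(x),\zeta(y)\}$, so that $\rho(0)=1$. Put $Q'=g_1F'(G)$, $Q''=g_1F''(G)$ and $I=Q\zeta-Q'$. Gaussian integration by parts in $\zeta(x)$ gives

$$
\mathbb E[I(x)I(y)]=c_\zeta(x-y)\,\mathbb E[Q(x)Q(y)]+\rho(x-y)\,\mathbb E\big[Q(x)\{Q'(y)\zeta(y)-Q''(y)\}\big].
$$

Integration by parts in $\zeta(y)$ turns the last term into $\rho(x-y)^2\,\mathbb E[Q'(x)Q'(y)]$. Integrate over $x$ and $y$, and use $\hat c_\zeta=\lambda^2S$, $\hat\rho=\lambda S$, $|F'|\le1$ and Young's inequality. ∎

***Proof of Theorem 2(a).*** The function $G=G_c$ is determined by the observed law, through monotonicity or Theorem 1. Put $\kappa=\min(\alpha,\beta)+d/2-\beta$, so that $0\le\kappa\le d/2$.

Suppose that $|\lambda|\le a_l2^{2l\beta}$ on each shell $2^l\le1+|\omega|<2^{l+1}$. Summing Lemmas S4 and S5 over the shells gives

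$$
\mathbb E\Big(\int Q\zeta-\int g_1F'(G)\Big)^2\lesssim\sum_{l\ge0}a_l^2\big(2^{-2l\kappa}+2^{-ld}\big)\lesssim\sum_{l\ge0}a_l^2\,2^{-2l\kappa}.\tag{s3}
$$

Let $v_j=\int\hat K(2^{-j}\omega)S(\omega)d\omega\asymp2^{-2j\beta}$. The multiplier $\lambda_j=\hat K(2^{-j}\cdot)/v_j$ allows $a_l\lesssim\varrho^{|j-l|}$, with $\varrho=4^{\beta-\ell}<1$. Define

$$
T_j=v_j^{-1}\int\psi q_c(K_j*G),\qquad V_j=v_j^{-1}\int\chi G(K_j*G).
$$

By (2), each coordinate of $\psi q_c$ has the form $Q$, with $g_1\sigma'(G)=\psi\gamma_c$. The average of $\lambda_j$ over $J<j\le2J$ allows $\sum_la_l^2\lesssim1/J$. So (s3) gives

$$
\mathbb E\Big|J^{-1}\sum_{j=J+1}^{2J}T_j-\int\psi\gamma_c\Big|^2\lesssim1/J,
$$

which is summable along $J=2^i$.

Applied to a single $\lambda_j$, (s3) gives $\mathbb E|T_j|^2\lesssim1$. Applied with $F$ the identity, $g_0=0$ and $g_1=\chi$, where we may take $\kappa=d/2$, it shows that $\mathbb E(V_j-1)^2$ decays geometrically. Thus $V_j\to1$ and $\sum_j|T_j||V_j-1|<\infty$ almost surely. Hence $T_j/V_j-T_j\to0$, which proves (4).

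For large $j$, (4) involves only values inside $\mathcal X$. Countably many $\psi$ determine $\gamma_c$ almost everywhere, and (3) and (1) complete the proof. ∎

Both negative results use the following family of mechanisms, indexed by a function $A$ and a number $\delta$. Let $X$ be uniform and $\pi_z=1/2$. All conditional laws of $M$ and $Y$ are Bernoulli$(1/2)$, except that

$$
\mu_{1u}(m,x)=\tfrac14+\tfrac m2,\qquad r_{0,00}(1,\cdot)=\tfrac12+A,\qquad r_{0,10}(1,\cdot)=\tfrac12+A+\delta.
$$

Take the potential values independent given $(U,X)$. Put $w=e_{10}/(e_{10}+e_{00})$. The observed law depends on $(A,\delta)$ only through $H=A+\delta w$, whereas

$$
\mathrm{PNDE}_{10}=-\mathrm{PNIE}_{10}=\tfrac12\,\mathbb E[H(X)\mid U=10]+\tfrac\delta2\,\mathbb E[1-w(X)\mid U=10].\tag{s4}
$$

The expectations in (s4) are taken in the realized population.

***Proof of Theorem 2(b).*** Suppose that an identifying function exists. Let $A$ be a field of order $\alpha'\in(\alpha,\beta-d/2)$, independent of $G$. Its paths are $\alpha$-smooth. Take $\delta=1/8$ and $\chi_0\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$.

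By Lemma S4, $\chi_0w\in H^{\alpha'+d/2}$ almost surely. By the Cameron–Martin theorem, $(G,A)$ and $(G,A+\delta\chi_0w)$ have equivalent laws. Fubini's theorem then shows that, almost surely on the event $\sup_{\mathcal X}|A|\le1/8$, the identifying function is correct at both $(A,\delta)$ and $(H,0)$. This event has positive probability. The two mechanisms have the same observed law and, by (s4), different effects. This is a contradiction. ∎

### A.3 Posterior collapse (Corollary 1)

We follow Doob's martingale argument. By Theorem 2(a) and Fubini's theorem, the estimand $\theta$ is prior-almost surely a measurable function of the observed law. That law is a measurable function of the infinite sample. The posterior probability of $\{\theta\le y\}$ therefore converges almost surely to $\mathbb I(\theta\le y)$ for every rational $y$. By Theorem 1, the same argument applies to the stratum proportions. ∎

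### A.4 The upper bound (Theorem 3)

All bounds are uniform over $\mathcal M$. Note that $n^{-1/4}\le R^{-d/2}\le\varepsilon_n$ and $N\le R^{1/2}$.

*Pilot estimators.* Fix a noninteger $s\in(d/2,\min(s_0,\alpha))$. The functions $f_c$ have $C^s$ norms $O_p(1)$, and $\|1/f_c\|_\infty=O_p(1)$. The functions $f_cq_c$ have $H^s$ norms $O_p(1)$. Higher-order kernel estimators therefore have sup-norm error $O_p\{(\log n/n)^{s/(2s+d)}\}$ for $f_c$ and $L^2$ error $O_p(n^{-s/(2s+d)})$ for $f_cq_c$. Dividing and truncating gives (5).

*One-step estimators.* Work on the event that $\|G\|_\infty\le C_1$ and the errors in (5) are at most $n^{-1/4}$. Its probability is arbitrarily close to one for large $C_1$ and $n$. Fix a cell with two strata and drop its subscript from $G$, $q$, $\gamma$ and $\hat\zeta$.

Condition on the principal score and the pilots. Homogeneity gives $\nabla\Lambda_c(\tilde{\mathbf f})^\top\tilde{\mathbf f}=0$, so the bias of $\hat G[h]$ is a second-order Taylor remainder. The bias of $\hat q[h]$ is $\int h(\tilde q-q)(1-f_c/\tilde f_c)$. Hence, for any $h$ that is conditionally independent of the part of the sample being averaged,

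$$
\hat G[h]\text{ and }\hat q[h]\text{ have conditional mean squared error}\lesssim\|h\|_{L^2}^2/n.\tag{s5}
$$

*Coefficients.* Let $\Pi$ be the projection on the frequencies $R<|k|\le2R$. Put $\zeta=\Pi G$ and $v=\mathbb E\|\zeta\|_{L^2}^2\asymp R^{-2\beta}$. Expectations involving the data are restricted to the event above. By (s5),

$$
\mathbb E\|\hat\zeta\|_{L^2}^2\lesssim v+R^d/n\lesssim R^{-2\beta}.
$$

For $|k|\le N$, Lemma S4 gives $\mathbb E\|\Pi(\phi_kq)\|_{L^2}^2\lesssim\mathbb E\,\tau_q(R/2)\lesssim R^{-2\alpha}$. Lemma S5, with $\lambda=v^{-1}$ on the band and zero elsewhere, then gives

$$
\mathbb E\Big|v^{-1}\int\phi_kq\zeta-\int\phi_k\gamma\Big|^2\lesssim R^{2\beta-d-2\alpha}+R^{-d}\lesssim\varepsilon_n^2.
$$

The sampling error decomposes as

$$
\hat q^{(2)}[\phi_k\hat\zeta]-\int\phi_kq\zeta=\Big\{\hat q^{(2)}[\phi_k\hat\zeta]-\int\phi_k\hat\zeta q\Big\}+\Big\{\hat G^{(1)}[\Pi(\phi_kq)]-\int\Pi(\phi_kq)\,G\Big\}.
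$$

By (s5), its mean square is $\lesssim R^{-2\alpha}/n\asymp v^2\varepsilon_n^2$.

Let $\gamma^\circ$ be $\hat\gamma$ with its denominator replaced by $v$. Each of its coefficients with $|k|\le N$ has mean squared error $\lesssim\varepsilon_n^2$. Since $\|\gamma\|_{H^s}=O_p(1)$ and $s>d/2$,

$$
\begin{aligned}
\|\gamma^\circ-\gamma\|_{L^2}^2&=O_p(N^d\varepsilon_n^2+N^{-2s})=O_p(\varepsilon_n),\\
\|\gamma^\circ-\gamma\|_{H^{-s}}&=O_p(\varepsilon_n+N^{-2s})=O_p(\varepsilon_n).
\end{aligned}\tag{s6}
$$

The same decomposition gives $\hat G^{(2)}[\hat\zeta]-\|\zeta\|_{L^2}^2=O_p(n^{-1/2}R^{-\beta})$. Also $\mathrm{Var}\|\zeta\|_{L^2}^2\lesssim v^2R^{-d}$. Hence $\hat G^{(2)}[\hat\zeta]/v=1+O_p(R^{-d/2})$.

*The functional.* The extended $\eta$ is bounded and Lipschitz. Replacing $\hat\gamma$ by $\gamma^\circ$, and the pilots in (1) and (3) by their targets, therefore changes $\hat\theta$ by $O_p(R^{-d/2}+n^{-1/4})$. By Taylor's theorem, the remaining error is

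$$
\sum_c\int\Psi_c^\top(\gamma_c^\circ-\gamma_c)+O_p\Big(\sum_c\|\gamma_c^\circ-\gamma_c\|_{L^2}^2\Big).
$$

Here $\Psi_c$ is a smooth function of $(f,G,b)$ divided by $\int fe_u$, so $\|\Psi_c\|_{H^s}=O_p(1)$. Both terms are $O_p(\varepsilon_n)$ by (s6). ∎

### A.5 The lower bound (Theorem 4)

Use the family (s4) with $\Sigma=I$ and $S(k)=(1+|k|)^{-2\beta-d}$. In this proof, write $G=\log(e_{10}/e_{00})$, so that $w=\sigma(G)$. Write $G'=\log(e_{10}/e_{11})$, with $G'=\infty$ under strong monotonicity.

Let $A$ be an independent field of order $\alpha$. The sum of $2^{2l\alpha}|\hat A(k)|^2$ over the $l$th dyadic shell has bounded mean and variance $O(2^{-ld})$, so $\|A\|_\alpha<\infty$ almost surely. Scale $A$ so that the event

$$
\mathcal A=\{\|A\|_\alpha\le1,\ \|A\|_\infty\le1/8\}
$$

has probability at least $0.99$. On $\mathcal A$, the mechanism belongs to $\mathcal M$ for $0\le\delta\le1/8$.

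Let $\mathbb P_\delta$ be the law of the sample after averaging over the fields, with $H$ truncated to $[-1/4,1/4]$. The truncation is inactive on $\mathcal A$. We claim that, for a small constant $c_0$ and large $n$,

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le\tfrac14\qquad\text{when }\delta=c_0\varepsilon_n.\tag{s7}
$$

*Step 1: linearization.* Let $G^-$ and $G^+$ be the parts of $G$ with $|k|\le R$ and $|k|>R$. Let $G^\circ$ be the part with frequencies in $\mathcal I=\{R<|k|\le R^2\}$. Put

$$
g=\sigma'(G^-),\qquad w^*=\sigma(G^-)+gG^\circ.
$$

Since $|w-w^*|\lesssim|G^+|^2+|G^+-G^\circ|$, we have $\mathbb E\|w-w^*\|_{L^2}^2\lesssim R^{-4\beta}$. Replacing $H$ by $H^*=A+\delta w^*$ therefore changes the law of the sample by $O(n\delta^2R^{-4\beta})$ in Kullback–Leibler divergence. This tends to zero because $\beta>d/2$.

*Step 2: a Gaussian experiment.* A logistic variable can be written as $T\xi$, where $\xi$ is standard normal and $T/2$ independently has the Kolmogorov distribution (Stefanski, 1991). In particular, $\mathbb ET^{-2}<\infty$. Take independent copies $(T_i,\xi_i)$ and set

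$$
\Xi_i=G^+(X_i)/T_i+\xi_i,\qquad\mathcal F=\big(G^-,G',(X_i,Z_i,T_i)_{i\le n}\big).
$$

The sample can be simulated from $(\mathcal F,\Xi,H^*)$ without knowing $\delta$. Label unit $i$ as $00$ if

$$
G^-(X_i)+T_i\Xi_i+\log\{1+e^{-G'(X_i)}\}<0.
$$

Otherwise, label it $10$ with probability $\sigma\{G'(X_i)\}$ and $11$ with the remaining probability. The labels have probabilities $e_u(X_i)$ and determine $D_i$. Discard the labels, and draw $(M_i,Y_i)$ given $(X_i,Z_i,D_i)$ using $H^*$.

It thus suffices to compare the laws of $(\Xi,H^*)$ given $\mathcal F$. These are Gaussian. At $\delta=0$ the two blocks are independent, and $\mathrm{Cov}(\Xi)\succeq I$.

*Step 3: comparison.* Put $r=\alpha+d/2$, so that $H^r$ is the Cameron–Martin space of $A$. By the Gaussian formula for Kullback–Leibler divergence and Pinsker's inequality, the conditional total variation distance is at most a constant times $E_1+E_2+E_3$. Here $E_1$ is the $H^r$ norm of the mean shift. The terms $E_2$ and $E_3$ are the Hilbert–Schmidt norms, after whitening, of the cross-covariance and of the change in the covariance of $H^*$.

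Fix $s\in(d/2,\beta)$. Then $\|G^-\|_\infty\lesssim\|G\|_{H^s}=O_p(1)$, and $\mathbb E\|G^-\|_{H^r}^2\lesssim R^{2(r-\beta)}=\varepsilon_n^{-2}$. Moser's inequality gives

$$
E_1=\delta\|\sigma(G^-)\|_{H^r}=c_0\,O_p(1).
$$

For $|k|\ge R$, we have $1+|k+l|\le(1+|k|)(1+|l|/R)$. So multiplication by $g$, acting on functions with frequencies in $\mathcal I$, has $H^r$ operator norm at most a constant times

$$
\Omega=\sum_l|\hat g(l)|(1+|l|/R)^r\lesssim\|g\|_{H^s}+R^{-r}\|g\|_{H^{s+r}}=O_p(1).
$$

The last step uses Moser's inequality and $\|G^-\|_{H^{s+r}}\lesssim R^r\|G\|_{H^s}$.

The covariance of $H^*$ with $\Xi_i$ is $\delta T_i^{-1}g\sum_{k\in\mathcal I}S(k)\phi_k(X_i)\phi_k$. Therefore

$$
E_2^2\lesssim\delta^2\Omega^2\sum_{i\le n}T_i^{-2}\sum_{k\in\mathcal I}S(k)^2|k|^{2r}=\delta^2\,O_p(nR^{2\alpha-4\beta})=c_0^2\,O_p(1).
$$

The covariance operator of $G^\circ$ on $H^r$ has $O(R^{2d})$ nonzero eigenvalues, each $\lesssim R^{2\alpha-2\beta}$. Hence

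$$
E_3\lesssim\delta^2\Omega^2R^{d+2\alpha-2\beta}=c_0^2\,O_p(1).
$$

None of the $O_p(1)$ terms depends on $c_0$, so (s7) holds for small $c_0$.

*Step 4: from testing to estimation.* By (s4), it suffices to treat $\vartheta=\mathrm{PNDE}_{10}$. The pilots estimate the first term of (s4) by some $\tilde\vartheta$ with error $o_p(n^{-1/4})=o_p(\varepsilon_n)$. Choose $c_1>0$ such that $\mathbb E[1-w(X)\mid U=10]\ge c_1$ with probability at least $0.99$.

Given any estimator $\hat\vartheta$, reject $\delta=0$ when $|\hat\vartheta-\tilde\vartheta|>c_1\delta/4$. The two error probabilities of this test sum to at most

$$
2\sup_{\mathcal M}\mathbb P\big(|\hat\vartheta-\vartheta|\ge c_1\delta/8\big)+0.03+o(1).
$$

By (s7), they sum to at least $3/4$. The theorem follows with $c=c_0c_1/8$. ∎
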